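# The Dimension Price of Population Diversity in Personalized Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication local training can save when heterogeneity is bounded only on average over the clients. This is the population diversity assumption under which Toghani, Lee, and Uribe analyze PersA-FL. Consider $L$-smooth non-convex costs on $\mathbb R^d$ with initial gap $\Delta$, diversity $\gamma$, staleness $\tau$, and $Q$ local queries per upload. We show that the optimal number of uploads for reaching gradient norm $\varepsilon\ge3\gamma$ is, up to logarithmic factors,

$$
(\tau+1)\left[\frac{L\Delta}{Q\varepsilon^2}+\min\left\{\frac{L\Delta}{\varepsilon^2},\ \frac{d\,L\Delta\,\gamma^2}{\varepsilon^4}\right\}\right].
$$

The result requires enough clients, a dimension at least a fixed small power of $L\Delta/\varepsilon^2$, and a bracket that is at least polylogarithmic. Under uniformly bounded heterogeneity, the second term disappears. The upper bound is attained by adding Gaussian noise to the local steps. The lower bound holds for all randomized algorithms with exact derivatives and unlimited messages. Both bounds extend to Model-Agnostic Meta-Learning (MAML) and Moreau Envelope (ME) personalization.

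## 1 Introduction

In Federated Learning (FL), clients run several optimization steps on their own data before they contact a server [1]. These local steps are meant to replace communication with computation. Heterogeneity works against them, since a client can only descend on its own cost. Personalized formulations based on MAML [2] and ME [3] adapt the shared model to each client, but that model must still be trained jointly, often from stale updates.

Toghani, Lee, and Uribe [4] treat the plain, MAML, and ME costs with one asynchronous method, PersA-FL. After $T$ uploads, they bound the squared gradient norm by $O(1/\sqrt T)+O(Q\tau^2/T)$, plus bias terms under personalization. One of their contributions is to replace the uniform heterogeneity bound of [3] by a mean-square bound, called *population diversity*. Their Remark 2 presents the difference between the two as slight. None of their rates improves with $Q$, which raises the question of how much any method can gain from local steps under the weaker assumption.

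Later work has not settled this question. Asynchronous SGD is known to depend only linearly on the delay [5], but takes no local steps. For convex costs, Woodworth, Patel, and Srebro [6] prove a gain from local steps when *uniform* heterogeneity is small. For non-convex costs, the gains in [7, 8] use a bound on the Hessian dissimilarity of the worst client. The closest lower bound is due to Patel et al. [7]. It covers zero-respecting algorithms, and its heterogeneity term is at most of order $\gamma^2/\varepsilon^2$ rounds. It is therefore silent for $\varepsilon>\gamma$, where local steps should help most.

We show that the answer depends on the dimension. Our contributions are as follows:

- We prove that no algorithm can make use of more than about $1+\varepsilon^2/(d\gamma^2)$ local steps per upload. The bound covers the plain, MAML, and ME costs, and persists under synchronous full participation.
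- We give an algorithm, Masked-FL, that attains this number. Its noise makes a client's trajectory hard to distinguish from the trajectory on the global cost.
- We build a hard instance that reuses its coordinates. A chain of length $N$ then fits in dimension about $N^{1/k}$, for any fixed $k$. Standard chains [9] spend a dimension on each link.

**Table 1.** Communication in units of $\tau+1$ uploads, or in synchronous rounds. Here $N=L\Delta/\varepsilon^2$ and $\varepsilon\ge3\gamma$. Additive constants are omitted.

| Reference | Setting | Bound |
|---|---|---|
| Toghani et al. [4] | population diversity | no gain from $Q$ |
| Patel et al. [7] | zero-respecting algorithms | $\Omega(N/Q)$ |
| Local descent (Proposition 1) | uniform heterogeneity | $O(N/Q)$ |
| **This work** (Theorem 1) | population diversity | $O\big(N/Q+N\min\{1,d\gamma^2/\varepsilon^2\}\big)$ |
| **This work** (Theorem 2) | population diversity, all algorithms | $\tilde\Omega\big(N/Q+N\min\{1,d\gamma^2/\varepsilon^2\}\big)$ |

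We borrow several tools. Chain functions hidden by random rotations come from [9, 10], smooth indicators of progress from [11], and the reduction of delays to rounds from [12]. Using noise to limit what an iterate reveals about its data is standard in adaptive data analysis and generalization theory [13, 14]. To our knowledge, the dimension-dependent complexity and the instance that proves it are new.

Section 2 describes the setup, Section 3 the algorithm, and Section 4 the results. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem Setup & Background

### 2.1 Federated Learning

Client $i\in[n]$ holds a cost $f_i:\mathbb R^d\to\mathbb R$, and the global cost is $f=\frac1n\sum_if_i$. Training starts at $0$. A point is *$\varepsilon$-stationary* for a cost if the gradient there has norm at most $\varepsilon$.

### 2.2 Personalized Federated Learning

The MAML and ME costs $F^{(b)}$ and $F^{(c)}$ are the client averages of

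$$
F_i^{(b)}(w)=f_i\big(w-\alpha\nabla f_i(w)\big),\qquad F_i^{(c)}(w)=\min_\theta\Big[f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big].
$$

We take $0\le\alpha\le1/L$ and $\lambda\ge2L$. For MAML, each $f_i$ is twice differentiable.

### 2.3 Asynchronous Schedule and Admissible Algorithms

The server receives uploads $t=0,\dots,T-1$. Upload $t$ is the result of a *job* run by client $i_t$, which contacted the server when $\Omega(t)\le t$ uploads had arrived.

A job may use those $\Omega(t)$ uploads in full, the identity of its client, and shared or private randomness. It makes at most $Q$ adaptive queries to $f_{i_t}$ at arbitrary points. Each query returns the value and all derivatives that exist at that point. The job then uploads a message of any size. After $T$ uploads, the server outputs a point $\hat w$.

All three options of PersA-FL fit this model when $Q$ counts every gradient, Hessian, and inner-solver evaluation. Exact derivatives are the zero-variance case of the stochastic oracle in [4].

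## 3 Algorithm: Masked-FL

Population diversity says that most clients have an accurate gradient at any *fixed* point. It says nothing about a point that depends on the client. Masked-FL therefore hides the client's identity in its own trajectory.

To make a *request*, the server publishes an instruction, discards the next $\tau$ uploads, and keeps the following one. Under Assumption 1 below, this upload answers the instruction and comes from a fresh uniform client.

**◇ Server Algorithm** (inputs $K$ and $E$)

1. Set $w=0$.
2. For $e=1,\dots,E$:
   - Request Train$(w)$ and receive $(v,\hat v_e)$.
   - Request Audit$(w,v)$ and receive $\hat Y$.
   - If $\hat Y\ge\frac{L}{16K}\|v-w\|^2$, set $w\leftarrow v$.
3. Output $\hat v_e$ for a uniformly random $e$.

**◇ Client Algorithm** (client $i$)

- Train$(w)$: set $v_0=w$. For $q=0,\dots,K-1$, compute
$$
v_{q+1}=v_q-\tfrac1L\big(\nabla f_i(v_q)+\xi_q\big),\qquad \xi_q\sim\mathcal N\big(0,\tfrac{\varepsilon^2}{36d}I\big).
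$$
Upload $v_K$ and a uniformly random one of $v_0,\dots,v_{K-1}$.
- Audit$(w,v)$: upload $f_i(w)-f_i(v)$.

Masking fails with small constant probability, and the audit limits the damage when it does.

## 4 Convergence Results & Lower Bounds

We use the following versions of Assumptions 1, 2, and 4 of [4].

**Assumption 1 (Bounded Staleness).** We have $t-\Omega(t)\le\tau$, and the clients $i_t$ are independent and uniform on $[n]$. The arrivals and delays are independent of the algorithm's randomness.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\min_i\inf f_i\le\Delta$.

**Assumption 3 (Bounded Population Diversity).** For every $w$,
$$
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma^2 .
$$

Throughout, $\gamma>0$, and we write

$$
N=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\frac\varepsilon\gamma,\qquad S=\min\Big\{Q,\ 1+\frac{\kappa^2}d\Big\},\qquad \Lambda=\log(dnQT).
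$$

### 4.1 Upper Bounds

We first record the standard benchmark under uniform heterogeneity.

**Proposition 1 (Uniform Heterogeneity).** *Let Assumptions 1–2 hold, and let $\|\nabla f_i(w)-\nabla f(w)\|\le\varepsilon/3$ for all $i$ and $w$. Then $O((\tau+1)(1+N/Q))$ uploads give an $\varepsilon$-stationary point of $f$ with probability at least $2/3$.*

Under population diversity, $S$ takes the place of $Q$.

**Theorem 1 (Masked-FL).** *Let Assumptions 1–3 hold and $\varepsilon\ge3\gamma$. Then $O((\tau+1)(1+N/S))$ uploads give an $\varepsilon$-stationary point of $f$ with probability at least $2/3$.*

The proof is in Appendix A. It uses Masked-FL with $K=\min\{Q,\lfloor\kappa^2/(1296d)\rfloor\}$ and $E=\lceil48N/K\rceil$ if $K\ge2$, and single gradient steps otherwise.

The next lemma transfers these guarantees to the personalized costs.

**Lemma 1 (Personalized Gradients).** *If $f_i$ is $L$-smooth, then $\|\nabla F_i(w)-\nabla f_i(w)\|\le\delta\|\nabla f_i(w)\|$. Here $\delta=(1+\alpha L)^2-1$ for MAML and $\delta=L/(\lambda-L)$ for ME.*

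Since $\delta\le3$, both personalized costs satisfy $\|\nabla F\|\le4(\|\nabla f\|+\gamma)$. The point found in Theorem 1 is thus $6\varepsilon$-stationary for $F^{(b)}$ and $F^{(c)}$.

### 4.2 Lower Bound

We now state our main result.

**Theorem 2 (Lower Bound).** *For each integer $k\ge1$ there is a constant $C_k$ with the following property. Suppose that $T\ge1$ and*

$$
n\ge C_k(1+\kappa^2),\qquad d\ge C_k\Lambda\big(N^{1/k}+\Lambda\big), \tag{1}
$$

$$
\Big\lceil\frac T{\tau+1}\Big\rceil\le\frac{N}{C_k\Lambda\,\min\{Q,\ 1+\Lambda^2\kappa^2/d\}}. \tag{2}
$$

*Then, for every admissible algorithm, there are $C^\infty$ costs and a schedule satisfying Assumptions 1–3 such that, with probability at least $9/10$,*

$$
\min\big\{\|\nabla f(\hat w)\|,\ \|\nabla F^{(b)}(\hat w)\|,\ \|\nabla F^{(c)}(\hat w)\|\big\}\ge2\varepsilon .
$$

*The same holds if the random arrivals are replaced by any fixed sequence.*

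The proof, in Appendix B, strings together many *traps*. A trap tilts the gradient of a targeted client by about $\varepsilon\Lambda/\sqrt d$, just more than random perturbations can mask. A part of the cost shared by all clients doubles this tilt repeatedly, until the client's position identifies it. At that position, the way forward is closed for this client alone.

Population diversity lets each trap target a fraction of about $d/(\kappa\Lambda)^2$ of the clients. Hence every client is stopped within about $1+(\kappa\Lambda)^2/d$ traps. To keep the tilt this small, each trap must hide in $\Omega(d)$ dimensions. The traps therefore share their coordinates, and a counter activates them one at a time.

**Corollary 1 ($\varepsilon$-complexity).** *Fix $k$. Under (1), with $\varepsilon\ge3\gamma$ and $N/S\ge C_k\Lambda^3$, the optimal number of uploads is $(\tau+1)N/S$ up to a factor $O(\Lambda^3)$. For $\varepsilon\ge18\gamma$, the same holds for the MAML and ME costs.*

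This follows from Theorems 1 and 2 and Lemma 1, with Theorem 1 run at accuracy $\varepsilon/6$ for the personalized costs. When $d\ge\kappa^2$, no method gains more than a polylogarithmic factor from local steps, so the absence of a gain in [4] is essentially unavoidable. When $d\ll\kappa^2$, the available gain is $\min\{Q,\kappa^2/d\}$.

**Remark 1.** The condition on $n$ is necessary up to a constant. If $n\le\kappa^2/9$, Assumption 3 gives $\|\nabla f_i-\nabla f\|\le\sqrt n\,\gamma\le\varepsilon/3$, and Proposition 1 applies.

**Remark 2.** With cyclic arrivals and $\tau+1=n$, the schedule in our proof is synchronous full participation. In that model, gradient descent needs $O(1+N)$ rounds for every $\gamma$. The round complexity for $f$ is therefore $\tilde\Theta(N/S)$ under the remaining conditions of Corollary 1, with no restriction on $\varepsilon/\gamma$.

**Remark 3.** The hard costs have bounded derivatives of every positive order. They satisfy the additional MAML assumptions of [4], but with constants that depend on the instance.

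## 5 Conclusion

Under population diversity, the number of useful local steps is about $1+\varepsilon^2/(d\gamma^2)$. Under a uniform bound of the same size $\gamma\le\varepsilon/3$, it is unlimited. Moving from the uniform to the average assumption can therefore cost a polynomial factor in communication, with or without personalization.

Our bounds leave a gap of $\Lambda^3$, and the lower bound does not cover dimensions smaller than every power of $N$. For $\varepsilon\ll\gamma$, client sampling adds a cost to the asynchronous model that we have not characterized.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning: A meta-learning approach. arXiv:2002.07948.

[3] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

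[4] M. T. Toghani, S. Lee, C. A. Uribe. PersA-FL: Personalized asynchronous federated learning. arXiv:2210.01176.

[5] A. Koloskova, S. U. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.

[6] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. arXiv:2006.04735.

[7] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022. See also K. K. Patel, arXiv:2507.00195.

[8] X. Jiang, A. Rodomanov, S. U. Stich. Federated optimization with doubly regularized drift correction. arXiv:2404.08447.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

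[11] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[14] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[15] K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.

## Appendix A: Upper Bounds

For all $u,\xi\in\mathbb R^d$, smoothness gives

$$
f\big(u-\tfrac1L(\nabla f(u)+\xi)\big)\le f(u)-\tfrac1{2L}\|\nabla f(u)\|^2+\tfrac1{2L}\|\xi\|^2. \tag{3}
$$

**Proof of Proposition 1.** Make $E=\lceil12N/Q\rceil$ successive requests, each for $Q$ local gradient steps of size $1/L$. Sum (3) over all steps with $\xi=\nabla f_i-\nabla f$. A uniformly random iterate then satisfies $\mathbb E\|\nabla f\|^2\le\varepsilon^2/6+\varepsilon^2/9$. Markov's inequality finishes the proof. ∎

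**Proof of Theorem 1.** If $K\le1$, then $S=O(1)$. The preceding proof applies with one step per request, because the client is independent of the current point, so that $\mathbb E\|\xi\|^2\le\gamma^2\le\varepsilon^2/9$.

Now let $K\ge2$, and condition on the model $w$ at the start of an epoch. For any path $v_0=w,\dots,v_K$, define

$$
Y=f(w)-f(v_K),\qquad \pi=\frac{L}{16K}\|v_K-w\|^2,\qquad Z=\min\Big\{1,\ \frac{4L}{K\varepsilon^2}(Y-2\pi)_+\Big\}.
$$

Let $\varphi$ be the fraction of indices $q<K$ with $\|\nabla f(v_q)\|>\varepsilon$.

*Step 1: the reference path.* Let $\mathbb P_0$ be the law of the path of Train when $f$ replaces $f_i$. Put $\mathsf G=\sum_{q<K}\|\nabla f(v_q)\|^2$ and $\mathsf X=\sum_{q<K}\|\xi_q\|^2$. Under $\mathbb P_0$, inequality (3) gives $Y\ge(\mathsf G-\mathsf X)/(2L)$. Cauchy–Schwarz gives $2\pi\le(\mathsf G+\mathsf X)/(4L)$.

Since $\mathsf G\ge K\varepsilon^2\varphi$ and $\varphi\le1$, it follows that $Z\ge\varphi-3\mathsf X/(K\varepsilon^2)$. Hence $\mathbb E_0(\varphi-Z)_+\le1/12$.

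*Step 2: masking.* Let $\mathbb P_i$ be the law of the path of client $i$. The chain rule for relative entropy gives

$$
\frac1n\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{18d}{\varepsilon^2}\sum_{q<K}\mathbb E_0\Big[\frac1n\sum_i\|\nabla f_i(v_q)-\nabla f(v_q)\|^2\Big]\le\frac{18dK}{\kappa^2}\le\frac1{72}.
$$

Assumption 3 applies because $\mathbb P_0$ does not depend on $i$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/12$. As $(\varphi-Z)_+\in[0,1]$, the actual path satisfies

$$
\mathbb E\varphi\le\mathbb EZ+1/6. \tag{4}
$$

*Step 3: the audit.* Let $j$ be the auditor. Let $\eta^2$ be the average of $\|\nabla f_j-\nabla f\|^2$ over the segment from $w$ to $v_K$. The auditor is independent of this segment, so $\mathbb E\eta^2\le\gamma^2$. Moreover,

$$
|\hat Y-Y|\le\eta\|v_K-w\|\le\pi+4K\eta^2/L .
$$

On acceptance, $f$ decreases by $Y$, and $Y\ge-4K\eta^2/L$. On rejection, $f$ is unchanged, and $Y-2\pi\le4K\eta^2/L$. In both cases, the decrease is at least

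$$
(Y-2\pi)_+-\frac{4K\eta^2}L\ \ge\ \frac{K\varepsilon^2}{4L}\Big(Z-\frac{16\eta^2}{\varepsilon^2}\Big).
$$

The decreases sum to at most $\Delta$. Averaging over epochs and using (4), we obtain

$$
\Pr\big(\|\nabla f(\hat w)\|>\varepsilon\big)\le\frac{4N}{EK}+\frac{16}{\kappa^2}+\frac16<\frac13 .
$$

The algorithm uses $2(\tau+1)E$ uploads, and $K=\Omega(S)$. ∎

**Proof of Lemma 1.** Write $g=\nabla f_i(w)$. For MAML, $\nabla F_i=(I-\alpha\nabla^2f_i(w))(g+e)$ with $\|e\|\le\alpha L\|g\|$. Expanding this product gives the claim.

For ME, $\nabla F_i(w)=\nabla f_i(w-\nabla F_i(w)/\lambda)$. Therefore $\|\nabla F_i-g\|\le\frac L\lambda(\|g\|+\|\nabla F_i-g\|)$, and we rearrange. ∎

## Appendix B: Lower Bound

We work in normalized units and rescale at the end. The letter $C$ denotes constants that depend only on $k$ and may change between occurrences. Each family of client functions, indexed by $i\in[n]$, comes with a reference function indexed by $0$.

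The integers $J,m,P\ge1$ are chosen in B.4. We use $k+1$ blocks $v_0,\dots,v_k\in\mathbb R^D$, where $D=\lfloor d/(k+1)\rfloor$. The costs ignore any remaining coordinates.

### B.1 Preliminaries

We use the spherical cap bound [15, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^p$, $v\ne0$, and $\eta\ge0$, then

$$
\Pr\big(\langle u,v\rangle\ge\eta\|v\|\big)\le e^{-p\eta^2/2}. \tag{5}
$$

We also use that the global bounds $|h|\le Ca$ and $\|\nabla^2h\|\le C$ imply $\|\nabla h\|\le C\sqrt a$.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Define the ramp

$$
\phi_{a,b}(x)=\int_{-\infty}^x\psi(s-a+1)\,\psi(b+1-s)\,ds .
$$

Its slope lies in $[0,1]$, equals $1$ on $[a,b]$, and vanishes outside $(a-1,b+1)$.

A *frame* is a matrix $U$ with $D$ rows and orthonormal columns. Suppose that $|h|\le Ca$ and $\|\nabla^2h\|\le C$, where $a\ge1$. Let $\varrho$ be a sufficiently large constant times $\sqrt a$, and set

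$$
\mathcal W[h](v)=\int_0^{\|v\|}s\,\psi(4-s/\varrho)\,ds+\psi\big(2-\|v\|/\varrho\big)\,h(z),\qquad z=U^\top v .
$$

**Lemma 2 (Confinement).**

*(a) We have $|\mathcal W[h]|\le Ca$, $\|\nabla^2\mathcal W[h]\|\le C$, and $\mathcal W[h](v)\ge\min\{0,h(z)\}$.*

*(b) If $\|v\|\ge2\varrho$, then $\mathcal W[h](v)$ is nonnegative and independent of $h$ and $U$. Its gradient is a nonnegative multiple of $v$.*

*(c) If $\|v\|\le3\varrho$ and $\|\nabla\mathcal W[h](v)\|<1$, then $\|v\|<\varrho$ and*
$$
\|z+\nabla h(z)\|<1,\qquad \mathcal W[h](v)\le\tfrac12(1+\|z\|^2)+h(z).
$$

**Proof.** The integral lies in $[0,8\varrho^2]$, has Hessian of norm at most $C$, and equals $\|v\|^2/2$ for $\|v\|\le3\varrho$. The cutoff has gradient $O(1/\varrho)$ and Hessian $O(1/\varrho^2)$. This gives (a) and (b).

For $\varrho\le\|v\|\le3\varrho$, the radial derivative is at least $\varrho-C\sqrt a-Ca/\varrho\ge1$. For $\|v\|<\varrho$, the gradient is $v+U\nabla h(z)$. Its components inside and orthogonal to the range of $U$ give $\|z+\nabla h(z)\|<1$ and $\|v\|^2\le1+\|z\|^2$. ∎

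### B.2 The Trap

**Client signatures.** Let $d_0=\lceil8\log n\rceil$. By (5), greedy selection gives unit vectors $a_1,\dots,a_n\in\mathbb R^{d_0}$ with pairwise distances at least $1$. Define

$$
\chi_i(y)=\psi(8\|y\|-1)\ \psi\Big(10-100\,\big\|y/\|y\|-a_i\big\|^2\Big),\qquad\chi_i(0)=0 .
$$

These functions are smooth, with disjoint closed supports and first and second derivatives bounded by $C$. Also,

$$
\chi_i(y)=1\quad\text{if }\|y-xa_i\|<1/16\text{ for some }x\ge1/2, \tag{6}
$$

because then $\|y\|\ge1/4$ and $\|y/\|y\|-a_i\|\le1/4$.

**The chain.** The variables are $z=(x_1,\dots,x_{5J},y_1,\dots,y_J)$, with $x_j\in\mathbb R$ and $y_j\in\mathbb R^{d_0}$. Put $x_0=3$ and

$$
\Gamma(x',x)=-5\,\psi(x'-1)\,\phi_{-2,3}(x),\qquad \Phi(x)=\sum_{j=1}^{5J}\Gamma(x_{j-1},x_j).
$$

The link $\Gamma$ takes values in $[-35,0]$ and is nonincreasing in both arguments. In each argument, it is constant on $(-\infty,-3]$ and on $[4,\infty)$.

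**The amplifier.** Let $\theta_j=\theta_*2^{j-J}$ for $1\le j\le J$, where $\theta_*\le1/4$ is a small absolute constant. Let $\sigma=\phi_{-6,6}-\phi_{-6,6}(0)$. This function is odd, nondecreasing, bounded by $7$, and equal to the identity on $[-6,6]$. With $x_0^i=3$, set

$$
x_j^i=x_j+\theta_j^2\,\sigma\big(\langle a_i,y_j\rangle/\theta_j\big),\qquad E_{j,i}=\Gamma(x_{j-1}^i,x_j^i)-\Gamma(x_{j-1},x_j).
$$

The reference function is

$$
h_0=\Phi+\sum_{j=2}^J\sum_{i=1}^n\chi_i(y_{j-1}/\theta_{j-1})\,E_{j,i}.
$$

The trap has a set $I\subseteq[n]$ of *targets*, with $|I|\le n/P+1$. Put $h_i=h_0$ for $i\notin I$, and

$$
h_i=h_0+E_{1,i}-\chi_i(y_J/\theta_J)\,\Gamma(x_J,x_{J+1})\qquad\text{for }i\in I .
$$

The first added term is the tilt, and the second closes the exit.

For $i\in I$, call $z$ *quiet for $i$* if

$$
\|y_j-\theta_jx_ja_i\|<\theta_j/16\quad(j\le J),\qquad |x_j|<1/2\quad(j>J). \tag{7}
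$$

For $i\notin I$, including $i=0$, call $z$ quiet for $i$ if $|x_j|<1/2$ for all $j\ge1$.

**Lemma 3 (Trap).** *Let $\zeta^2=\theta_1^2/P+1/n$.*

*(a) Everywhere, $|h_i|\le CJ$, $\|\nabla^2h_i\|\le C$, and*
$$
\frac1n\sum_i\big(|h_i-h_0|^2+\|\nabla h_i-\nabla h_0\|^2\big)\le C\zeta^2 .
$$

*(b) If $\|z+\nabla h_0(z)\|<1$, then $\frac12(1+\|z\|^2)+h_0(z)\le-70J$.*

*(c) If $z$ is quiet for $i$, then $h_i(z)\ge-35J$. If also $i\in I$, then*
$$
h_i(z)=\sum_{j=1}^J\Gamma(\bar x_{j-1},\bar x_j),\qquad \bar x_0=3,\quad \bar x_j=x_j+\theta_j\langle a_i,y_j\rangle . \tag{8}
$$

**Proof.** (a) Write

$$
E_{j,i}=\int_0^1\big\langle\nabla\Gamma\big((x_{j-1},x_j)+se\big),e\big\rangle\,ds,\qquad e=(x^i_{j-1}-x_{j-1},\ x^i_j-x_j).
$$

In the variables $(x_{j-1},x_j,y_{j-1}/\theta_{j-1},y_j/\theta_j)$, this function and its first two derivatives are $O(\theta_j^2)$. The same holds after multiplying by $\chi_i$ and summing over $i$, because the supports are disjoint.

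Since $\theta_j=2\theta_{j-1}$, in the original variables the $j$-th correction has value $O(\theta_j^2)$, gradient $O(\theta_j)$, and Hessian $O(1)$. These constants are absolute. As $\sum_j\theta_j\le2\theta_*$, we can fix $\theta_*$ so that

$$
|h_0-\Phi|\le1/2,\qquad\|\nabla(h_0-\Phi)\|\le1/2. \tag{9}
$$

Each term involves only two consecutive stages. Splitting the terms by the parity of $j$ gives $\|\nabla^2h_i\|\le C$. The bound $|h_i|\le CJ$ is immediate.

The tilt has value and gradient $O(\theta_1)$ and affects at most $n/P+1$ clients. The closing term has value and gradient at most $C$, and at each point it affects at most one client. This proves (a).

(b) By (9), $\|y\|<3/2$ and $|x_j+\partial_j\Phi|<3/2$ for all $j$. Suppose that $x_{j-1}\ge3$.

- The case $x_j<-2$ is impossible, because $\partial_j\Phi\le0$.
- The case $x_j\in[-2,3]$ is impossible, because then $\partial_j\Phi\le-5$.
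- The case $x_j\ge4$ is impossible, because then $\partial_j\Phi=0$.

By induction, all $x_j$ lie in $(3,4)$, so every link is at most $-25$. The quantity in (b) is therefore at most $\frac12(1+\frac94+80J)-125J+\frac12\le-70J$.

(c) If $x_{j-1}<1/2$, then $x^{i'}_{j-1}<1$ for every $i'$. In that case link $j$ and its corrections vanish. For $i\notin I$, this leaves $h_i=\Gamma(3,x_1)\ge-35$.

Now let $i\in I$. By (7), $\langle a_i,y_j\rangle/\theta_j$ is within $1/16$ of $x_j$. If $|x_j|\le5$, then $x_j^i=\bar x_j$. Otherwise, both numbers exceed $5$ in absolute value and have the same sign. Thus $\Gamma(x^i_{j-1},x^i_j)=\Gamma(\bar x_{j-1},\bar x_j)$ for every $j\le J$.

In particular, the tilted first link equals $\Gamma(\bar x_0,\bar x_1)$. For $2\le j\le J$, there are two cases.

- If $x_{j-1}\ge1/2$, then (6) selects $i$, and the corrected link equals $\Gamma(\bar x_{j-1},\bar x_j)$.
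- If $x_{j-1}<1/2$, the corrected link vanishes. So does $\Gamma(\bar x_{j-1},\bar x_j)$, since $\bar x_{j-1}<1$.

Link $J+1$ is cancelled by the closing term if $x_J\ge1/2$, and both vanish otherwise. All later links vanish by (7). This proves (8), which implies $h_i\ge-35J$. ∎

Let $W_i$ be the span of the coefficient vectors of the linear forms $\bar x_1,\dots,\bar x_J$. The right side of (8) depends only on the projection of $z$ onto $W_i$. The linear forms in (7) have coefficient vectors orthogonal to $W_i$.

### B.3 The Counter

Take a tree with leaves at level $0$ and root at level $k$. Each internal node has $5m$ ordered children, and every node has its own frame. A node at level $l$ defines functions $G_0,\dots,G_n$ of $(v_0,\dots,v_l)$. All nodes of a level use the same blocks.

At a leaf, set $G_i=\mathcal W[h_i](v_0)$, using $a=J$. Put $A_0=35J$, and let $R_0$ be the corresponding radius $\varrho$.

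At level $l\ge1$, write $A=A_{l-1}$ and let $G_i^{(t)}$ be the functions of child $t$. For $z,g\in\mathbb R^{5m}$, define

$$
\omega_t(z)=\psi(3-z_t)\ \psi\Big(1-\sum_{s<t}\psi(5-z_s)^2\Big),
$$

$$
H(z,g)=\sum_t\omega_t(z)\Big[g_t-3\,\psi(-g_t-1)\,\phi_{-1,2}(z_t)\Big]-M\sum_t\phi_{2,5}(z_t). \tag{10}
$$

The constant $M=M_l$ is fixed below. Using $a=m$, set

$$
G_i=A\cdot\mathcal W\big[H(\cdot,g^i)\big]\big(v_l/\sqrt A\big),\qquad g^i_t=G_i^{(t)}(v_0,\dots,v_{l-1})/A,
$$

and put $A_l=5mMA$ and $R_l=\varrho\sqrt A$.

The coordinate $z_t$ records that child $t$ is finished. The weight $\omega_t$ selects the first unfinished child. Once the value of that child is low, $z_t$ is pushed upward, which frees the lower blocks for the next child.

**Lemma 4 (Counter).** *Every node at level $l$ has the following properties.*

*(a) $|G_i|\le CA_l$ and $\|\nabla^2G_i\|\le C$.*

*(b) $\frac1n\sum_i\big(|G_i-G_0|^2+\|\nabla G_i-\nabla G_0\|^2\big)\le C\zeta^2$.*

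*(c) If $j\le l$ and $\|v_j\|\ge2R_j$, then $\nabla_{v_j}G_0$ is a nonnegative multiple of $v_j$.*

*(d) If $\|v_j\|\le3R_j$ for all $j\le l$ and $\|\nabla G_0\|<1$, then $G_0\le-2A_l$.*

**Proof.** For leaves, the claims follow from Lemmas 2 and 3. Assume that they hold for the children. Then $|g^i_t|\le C$ and $\|\nabla G_i^{(t)}\|\le C\sqrt A$.

On the support of $\omega_t$, we have $z_t\le3$ and $z_s\ge4$ for all $s<t$. These closed supports are disjoint, so locally at most one child matters. Which child this is does not depend on the client.

The sum $\sum_{s<t}\psi(5-z_s)^2$ has a bounded diagonal Hessian. Its gradient has norm at most $C$ wherever the sum is at most $1$. Hence the first two derivatives of $\omega_t$ are bounded by $C$, independently of $m$.

It follows that the first sum in (10) and its first two derivatives are bounded by $C$ on the relevant range of $g$. Choose $M\ge19$ so that this sum and its partial derivatives in $z$ are at most $M-6$ in absolute value. Then $|H|\le Cm$ and $\|\nabla^2H\|\le C$, so Lemma 2 applies.

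Locally, we can write $G_i=A\,\Psi(v_l/\sqrt A,\ G_i^{(t)}/A)$. The function $\Psi$ is the same for all clients and satisfies $\|\nabla^2\Psi\|\le C$ and $0\le\partial_g\Psi\le C$. Thus

$$
\nabla_{v_l}G_i=\sqrt A\,\nabla_v\Psi,\qquad \nabla_{v_0,\dots,v_{l-1}}G_i=\partial_g\Psi\cdot\nabla G_i^{(t)}. \tag{11}
$$

Differentiating again and using $\|\nabla G_i^{(t)}\|\le C\sqrt A$ gives the Hessian bound in (a). The value bound follows from Lemma 2(a).

We also have $|G_i-G_0|\le C|G_i^{(t)}-G_0^{(t)}|$ and, by (11),

$$
\|\nabla G_i-\nabla G_0\|\le C\|\nabla G_i^{(t)}-\nabla G_0^{(t)}\|+CA^{-1/2}|G_i^{(t)}-G_0^{(t)}| .
$$

This proves (b). Part (c) follows from (11) and Lemma 2(b).

For (d), note that $A\ge1$. Lemma 2(c) then shows that the cutoff equals $1$ and that $|z_t+\partial_{z_t}H|<1$ for all $t$. No $z_t$ lies in $[2,5]$, since this would give $z_t+\partial_{z_t}H\le5+(M-6)-M=-1$.

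Suppose that some $z_t<2$, and take the first such $t$. Locally $\omega_t=1$, so $\partial_g\Psi\ge1$. By (11), $\|\nabla G_0^{(t)}\|<1$, and the induction hypothesis gives $g_t^0\le-2$. Therefore

$$
z_t+\partial_{z_t}H\le z_t-3\phi_{-1,2}'(z_t)\le-1,
$$

which is a contradiction.

Hence all $z_t>5$, and all weights vanish locally. Also $z_t<6$, since otherwise $\partial_{z_t}H=0$. Lemma 2(c) now gives

$$
G_0/A\le\tfrac12(1+36\cdot5m)-3M\cdot5m\le-2M\cdot5m ,
$$

which is (d). ∎

### B.4 The Instance

From now on, $G_i$ denotes the root function. Define

$$
\bar f_i(v)=G_i(v)+\sum_{l=0}^k\int_0^{\|v_l\|}\psi(s/R_l-2)\,ds .
$$

By Lemma 4(c), the added term cannot shorten any block of $\nabla G_0$. It makes block $l$ of the gradient have norm at least $1$ when $\|v_l\|\ge3R_l$. Lemma 4(d) therefore yields

$$
G_0(v)\ge-A_k\quad\Longrightarrow\quad\|\nabla\bar f_0(v)\|\ge1 . \tag{12}
$$

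Choose a constant $C_*$ with $\|\nabla^2\bar f_i\|\le C_*/7$, and set

$$
f_i(w)=\frac{16C_*\varepsilon^2}{L}\ \bar f_i\Big(\frac{Lw}{4C_*\varepsilon}\Big).
$$

Then $\nabla f_i=4\varepsilon\nabla\bar f_i$, and $f_i$ is $(L/7)$-smooth. Since $A_k\le CJm^k$, the initial gap is at most $CJm^k\varepsilon^2/L$.

We now choose the parameters. The constants $C',C'',C'''\ge1$ below are taken large, and $C_k$ is taken large after them.

- Let $J$ be the largest integer with $\theta_1=\theta_*2^{1-J}\ge C'\Lambda/\sqrt d$. By (1), $1\le J\le2\Lambda$. Also, $\theta_1<2C'\Lambda/\sqrt d$.
- Let $m$ be the largest integer with $C''Jm^k\le N$, so that Assumption 2 holds. Condition (2) implies $N\ge C_k\Lambda$. Thus $1\le m\le N^{1/k}$ and $m^k\ge N/(C\Lambda)$.
- Let $P=\lceil C'''\theta_1^2(1+\kappa^2)\rceil$, so that $P\le C(1+\Lambda^2\kappa^2/d)$.

By Lemma 4(b) and the condition on $n$,

$$
\frac1n\sum_i\|\nabla\bar f_i-\nabla\bar f_0\|^2\le\frac1{64(1+\kappa^2)}. \tag{13}
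$$

A variance is at most the mean-square distance to any fixed vector, so (13) implies Assumption 3. By (1), every frame has at most $D/2$ columns.

Call a leaf *essential* if its path from the root uses only child indices at most $m$. Number the essential leaves $1,\dots,m^k$ from left to right. Essential leaf $p$ targets the clients $i\in[n]$ with $i\equiv p\pmod P$. The other leaves target nobody. Finally, draw all frames independently and uniformly.

### B.5 What a Client Can Learn

For an essential leaf $p$, let $\mathcal K_p$ be the $\sigma$-field generated by:

- the frames in all subtrees strictly to the left of the path to $p$;
- the first $t-1$ columns of the frame at each internal node whose child $t$ lies on that path.

These $\sigma$-fields increase with $p$, and $\mathcal K_{p+1}$ determines the frame of leaf $p$. If $p$ targets $i$, let $\mathcal K_{p,i}$ be generated by $\mathcal K_p$ and the restriction of that frame to $W_i$. Otherwise, let $\mathcal K_{p,i}=\mathcal K_p$.

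Let $\mathcal O_{p,i}$ be the set of points $v$ with the following property at each node on the path to $p$. If the node has level $l$, then either $\|v_l\|>2R_l$ or its vector $z$ is quiet. At the leaf, quiet means quiet for $i$. At an internal node whose child $t$ is on the path, it means $|z_s|<1$ for all $s\ge t$. The set $\mathcal O_{p,i}$ is open.

**Lemma 5 (Hiding).** *Let $i\in\{0,\dots,n\}$.*

*(a) On $\mathcal O_{p,i}$, we have $G_i\ge-A_k$, and $G_i$ agrees with a smooth function $\hat G_{p,i}$. This function is determined by $\mathcal K_{p,i}$ if $p$ targets $i$. Otherwise, it is determined by $\mathcal K_p$ and the frame of leaf $p$.*

*(b) Every $\mathcal K_{p,i}$-measurable point lies in $\mathcal O_{p,i}$ with probability at least $1-1/(20QT)$.*

**Proof.** (a) We prove the corresponding claim, with $A_l$ in place of $A_k$, by induction up the path. At the leaf, it follows from Lemma 3(c) and Lemma 2(a,b).

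Consider an internal node whose child $t\le m$ is on the path. If $\|v_l\|>2R_l$, Lemma 2(b) applies. Otherwise $z$ is quiet, and $g_t^i\ge-1$ by induction. In (10), the following then hold:

- the weights $\omega_s$ vanish for $s>t$;
- the ramps $\phi_{2,5}(z_s)$ vanish for $s\ge t$;
- the $t$-th bracket equals $g_t^i$, and $\psi(3-z_t)=1$.

Thus $H$ reduces to a smooth expression in $z_1,\dots,z_{t-1}$ and $g^i_1,\dots,g^i_t$. We define the surrogate by using this expression inside $\mathcal W$, with the surrogate of child $t$ in place of $G_i^{(t)}$. All its other ingredients are determined by $\mathcal K_p$.

Moreover, $H\ge-M-5M(t-1)\ge-5mM$. By Lemma 2(a), the node's function is at least $-A_l$.

(b) Condition on $\mathcal K_{p,i}$. Let $U$ be a frame on the path, and let $e$ be a unit vector orthogonal to the revealed part of its domain. Then $Ue$ is uniform on the unit sphere of a known subspace of dimension at least $D/2$. We need only consider blocks whose normalized norm is at most $2\varrho$.

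At an internal node, $\varrho^2\le Cm$. By (5), each condition $|z_s|<1$ fails with probability at most $2e^{-d/(Cm)}$.

At the leaf, $\varrho^2\le C\Lambda$. Each condition $|x_j|<1/2$ fails with probability at most $2e^{-d/(C\Lambda)}$.

For the remaining conditions in (7), take a $\frac12$-net of the unit sphere of $\mathbb R^{d_0}$ with at most $5^{d_0}$ points. If such a condition fails, some net point $e$ satisfies

$$
\langle e,\ y_j-\theta_jx_ja_i\rangle\ge\theta_1/32 .
$$

The coefficient vector of this form is orthogonal to $W_i$ and has norm at most $2$. By (5), the event has probability at most $e^{-d\theta_1^2/(C\Lambda)}\le e^{-C'^2\Lambda/C}$, where $C$ does not depend on $C'$.

There are at most $e^{C\Lambda}$ events in total. Taking $C'$ and then $C_k$ large, (1) makes the sum of their probabilities at most $e^{-\Lambda}/20\le1/(20QT)$. ∎

### B.6 Proof of Theorem 2

Use the schedule $\Omega(t)=(\tau+1)\lfloor t/(\tau+1)\rfloor$. It splits the jobs into $R=\lceil T/(\tau+1)\rceil$ rounds, and a job sees only uploads from earlier rounds. Fix the arrival sequence and the algorithm's random seed.

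Put $V=\min\{P,Q\}$ and $p_r=rV+1$. By (2) and the choices in B.4, $p_R\le2RV\le m^k$.

Consider a job of client $i$ in round $r\in\{0,\dots,R-1\}$. Let $p^*$ be the first integer at least $p_r$ that is congruent to $i$ modulo $P$. Assign to the job's $q$-th query the leaf

$$
p(q)=\min\{p_r+q-1,\ p^*\}<p_{r+1}.
$$

Define an *ideal run* in which this query is answered with $\hat G_{p(q),i}$ in place of $G_i$.

We claim that, in the ideal run, the server's information at the start of round $r$ is $\mathcal K_{p_r}$-measurable, and query $q$ is $\mathcal K_{p(q),i}$-measurable. This follows by induction from Lemma 5(a):

- If $p(q)<p^*$, the answer is $\mathcal K_{p(q)+1}$-measurable, and the assigned leaf advances by one.
- If $p(q)=p^*$, the answer is $\mathcal K_{p^*,i}$-measurable, and the assigned leaf stays fixed.

In both cases the answer is $\mathcal K_{p_{r+1}}$-measurable. In particular, the output is $\mathcal K_{p_R}$-measurable.

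Apply Lemma 5(b) to the at most $QT$ queries and to the output. With probability at least $9/10$, each query lies in its set $\mathcal O_{p(q),i}$ and the output lies in $\mathcal O_{p_R,0}$. These sets are open, so on this event all returned values and derivatives are the true ones. The actual run then equals the ideal run. Lemma 5(a) and (12) give $\|\nabla\bar f_0\|\ge1$ at the output.

Let $F$ be any of $f$, $F^{(b)}$, and $F^{(c)}$. The costs are $(L/7)$-smooth, so Lemma 1 holds with $\delta\le1/3$. By (13), the average of $\|\nabla\bar f_i-\nabla\bar f_0\|$ is at most $1/8$. Therefore

$$
\frac{\|\nabla F(\hat w)\|}{4\varepsilon}\ \ge\ \|\nabla\bar f_0\|-\frac18-\frac13\Big(\|\nabla\bar f_0\|+\frac18\Big)\ \ge\ \frac12 .
$$

This holds with probability at least $9/10$ over the frames, for every seed and every arrival sequence. By averaging, some fixed choice of frames achieves the same probability over the seed and the arrivals. ∎
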